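# Coarse-to-Fine Grid Search in an Exchange Method for Min-Max Convex Semi-Infinite Programming: Sharp Iteration Bounds on an Interval

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The exchange method of Zhang and Wu drops every constraint with a zero multiplier. Its implementation looks for violated constraints on grids of $10,100,\dots,10^L$ points, coarsest first. We determine what this order of search achieves in a fixed dimension $n$. We assume that the index set is an interval, that the subproblems have unique solutions, that basic multipliers are used, and that the constraint function oscillates boundedly in the index, as polynomial and analytic functions do. If the grids are tested with tolerance zero, the method solves $O(L^n)$ subproblems. For constraints that are Lipschitz in the index, accuracy $\varepsilon$ then costs $O(\log^n(1/\varepsilon))$ subproblems. One fixed polynomial problem with a strongly convex objective attains this order. If at least $p$ pieces of the objective always have positive multipliers, the sharp exponent is $n+1-p$. If the grids are tested with a tolerance $\rho>0$, the bound for strongly convex objectives is $O(L^n/\rho)$, and examples in four variables need $\Omega(1/\rho)$ subproblems with $L=O(\log(1/\rho))$.

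**KEYWORDS** Exchange method; grid refinement; iteration complexity; semi-infinite programming

**MATHEMATICS SUBJECT CLASSIFICATION** 90C34; 90C25; 65K05

## 1. Introduction

This article concerns the semi-infinite min-max problem

$$
(P)\qquad \min_{x\in\mathbb R^n}\ f(x):=\max\{f_1(x),\dots,f_\ell(x)\}\quad\text{s.t.}\quad g(x,\omega)\le0\quad\forall\omega\in\Omega ,
$$

under the following standing hypotheses.

**Assumption 1.1.**

(a) The set $\Omega\subset\mathbb R^m$ is nonempty and compact.

(b) Each $f_i$ is convex and continuously differentiable.

(c) The function $g$ is convex in $x$, and $g$ and $\nabla_xg$ are continuous on $\mathbb R^n\times\Omega$.

(d) There are $\hat x\in\mathbb R^n$ and $\sigma>0$ with $g(\hat x,\omega)\le-\sigma$ for all $\omega\in\Omega$.

Zhang and Wu [20], building on [21], solve (P) by an exchange method. An iteration adds indices with $g(x^k,\omega)>\rho$, solves a finitely constrained subproblem, and discards all indices with a zero multiplier. They prove finite termination for bounded iterates, under strict convexity or under conditions on the multipliers and the active gradients. Their theory allows any violated index and gives no iteration count.

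Their implementation [20, Section 4] is more specific. For $\Omega=[0,1]$ it uses the grids

$$
G_j=\{i/N_j\mid i=0,1,\dots,N_j\},\qquad N_j=10^j-1,\qquad j=1,2,\dots, \tag{1}
$$

and examines $G_{j+1}$ only when $G_j$ contains no violated point. This is presented as a practical way to find a violated index. We ask what it does to the number of iterations. The answer is not evident, since the selected constraint may be barely violated, and dropping constraints can send the search back to the coarsest grid at any time.

Grid refinement for semi-infinite programs is classical [11, 17], and Still [19] estimates the discretization error in terms of the mesh size. The iteration bounds that we know for exchange methods are of two kinds. Global bounds are sublinear. Oustry and Cerulli [16] prove an $O(1/k)$ rate that permits dropping, for a strongly convex objective, constraints linear in $x$, and an oracle that returns a nearly most violated index. Faster rates require regularity of the solution. Flinth, de Gournay and Weiss obtain eventual linear convergence under nondegeneracy, both for an exchange method [6] and for a dyadic refinement scheme that keeps all its points [7]. Seidel and Küfer [18] obtain local quadratic convergence with modified subproblems.

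Our results on $\Omega=[0,1]$ assume unique subproblem solutions and bounded oscillation of $g(x,\cdot)$ (Assumption 3.1). Let $L$ be the number of grids, and let $w$ bound the number of retained constraints. Basic multipliers give $w\le n$.

1. With tolerance zero in the grid test, the method stops after $O(L^w)$ iterations (Theorem 3.2). For $g$ Lipschitz in $\omega$, accuracy $\varepsilon$ takes $O(\log^w(1/\varepsilon))$ iterations. The bound is global and deterministic. It needs no strict convexity, no lower bound on the multipliers, and no regularity of the solution of (P).
2. The exponent is sharp. On one fixed polynomial problem, every run takes $\Omega(L^n)$ iterations (Theorem 4.1). If at least $p$ of the functions $f_i$ always have positive multipliers, the sharp exponent is $n+1-p$ (Corollary 4.1).
3. With a tolerance $\rho>0$, as in [20], the polylogarithmic bound fails. For strongly convex $f$ the count is $O(L^w/\rho)$ (Theorem 3.3), and order $1/\rho$ occurs with $n=4$ and $L=O(\log(1/\rho))$ (Theorem 4.2).

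On a cube of higher dimension, product grids can fail. A single randomly drawn sequence of grids restores a polylogarithmic bound for tolerance zero, simultaneously for all constraints that are polynomial in $\omega$ (Theorem 3.4). All of these bounds count subproblems, and not evaluations of $g$.

Several ideas come from linear programming. The search order is a relative of Bland's least-index rule [2]. The observation that an entering constraint remains in the basis during a recursive phase is the hidden dimension argument that Matoušek, Sharir and Welzl [15] use for a randomized algorithm. Bases with few violated constraints were counted by Clarkson [4] and Matoušek [14]. Samples and $\varepsilon$-nets that leave few constraints violated drive the algorithms of [3, 5]. Our first example is in the spirit of Klee–Minty cubes and deformed products [1, 13]. To our knowledge, the resulting bounds for the deterministic exchange method, their sharpness, and the effect of the tolerance are new.

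Section 2 states the algorithm. Section 3 proves the upper bounds, Section 4 gives the worst-case examples, and Section 5 contains closing remarks.

## 2. Algorithm description

For $B\subset\Omega$, let $P[B]$ be the problem of minimizing $f(x)$ subject to $g(x,\omega)\le0$ for all $\omega\in B$. Write $v(B)$ for its value and $v^*=v(\Omega)$. Let $B$ be finite. By Assumption 1.1, a feasible $x$ solves $P[B]$ if and only if there are $\lambda_i\ge0$ and $\nu(\omega)\ge0$ with

$$
\begin{gathered}
\sum_{i=1}^\ell\lambda_i=1,\qquad \sum_{i=1}^\ell\lambda_i\nabla f_i(x)+\sum_{\omega\in B}\nu(\omega)\nabla_xg(x,\omega)=0,\\
\lambda_i\,(f(x)-f_i(x))=0\quad\forall i,\qquad \nu(\omega)\,g(x,\omega)=0\quad\forall\omega\in B .
\end{gathered}\tag{2}
$$

In this section $G_1,G_2,\dots$ are arbitrary finite subsets of $\Omega$. They need not be nested. We put $G_{\le j}=G_1\cup\dots\cup G_j$ and $G_{\le0}=\emptyset$.

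**Algorithm 2.1 (Exchange method with coarse-to-fine search).**

**Step 0.** Choose $\rho\in[0,1]$, an integer $L\ge1$, and $\bar\Omega_0\subset G_1$. Set $k:=0$.

**Step 1.** Compute a solution $x^k$ of $P[\bar\Omega_k]$ and multipliers $\lambda^k,\nu^k$ satisfying (2). Let
$$\Omega_k:=\{\omega\in\bar\Omega_k\mid\nu^k(\omega)>0\}.$$

**Step 2.** If $g(x^k,\omega)\le\rho$ for all $\omega\in G_{\le L}$, stop. Otherwise, let $j(k)$ be the least $j$ such that $G_j$ contains a point with $g(x^k,\omega)>\rho$, and let
$$V_k:=\{\omega\in G_{j(k)}\mid g(x^k,\omega)>\rho\}.$$

**Step 3.** Choose any nonempty $W_k\subset V_k$. Set $\bar\Omega_{k+1}:=\Omega_k\cup W_k$ and $k:=k+1$, and return to Step 1.

We make the following remarks.

(a) We call $j(k)$ the *level* of iteration $k$. The set $V_k$ is disjoint from $\Omega_k$ and from $G_{\le j(k)-1}$. The freedom in Step 3 covers both single and multiple exchange. The *number of iterations* is the final value of $k$.

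(b) For $\rho>0$, this is the method of [20] with the search of its implementation and the exact dropping rule of its theory. The only change is that we also drop indices at $k=0$.

(c) We assume that the subproblems are solvable. By (2), $x^k$ also solves $P[\Omega_k]$. Hence $v_k:=f(x^k)=v(\Omega_k)$ satisfies $v_k\le v_{k+1}\le v^*\le f(\hat x)$. If $x^k$ is the only solution of $P[\Omega_k]$, then the next subproblem has compact sublevel sets and is solvable. In that case $v_{k+1}>v_k$, because $x^{k+1}$ is feasible for $P[\Omega_k]$ and differs from $x^k$.

(d) By Carathéodory's theorem, the multipliers can be chosen so that the vectors $(\nabla f_i,1)$ and $(\nabla_xg,0)$ with positive coefficients are linearly independent. We call such multipliers *basic*. If they are basic and $p$ of the $\lambda_i^k$ are positive, then $|\Omega_k|\le n+1-p\le n$.

Define
$$
\Lambda:=\frac{f(\hat x)-v_0}{\sigma},\qquad \Delta:=\Lambda\rho .
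$$

**Lemma 2.1.** *Let $B\subset\Omega$ and $c\ge0$. If $g(x^k,\omega)\le c$ for all $\omega\in B$, then $v(B)\le v_k+\Lambda c$.*

*Proof.* Put $\theta=c/(c+\sigma)$. By convexity, $(1-\theta)x^k+\theta\hat x$ is feasible for $P[B]$. Its objective value is at most $v_k+\theta(f(\hat x)-v_k)\le v_k+\Lambda c$. □

**Lemma 2.2.** *Let $k<k'$ and $v_{k'}>v_k+\Delta$.*

*(a) If $j(i)\le j(k)$ for all $k<i<k'$, then $\Omega_{k'}\cap V_k\ne\emptyset$.*

*(b) If $j(i)<j(k)$ for all $k<i<k'$, then $\Omega_{k'}\cap W_k\ne\emptyset$.*

*Proof.* Since $v(\Omega_{k'})=v_{k'}$, Lemma 2.1 gives $\omega\in\Omega_{k'}$ with $g(x^k,\omega)>\rho$. This point is not in $\Omega_k$, so it belongs to some $W_i$ with $k\le i<k'$. It is not in $G_{\le j(k)-1}$, so $j(i)\ge j(k)$. In case (a) we get $j(i)=j(k)$, and thus $\omega\in V_k$. In case (b) we get $i=k$. □

## 3. Iteration complexity analysis

We use the skew form of Bollobás's inequality for set pairs.

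**Lemma 3.1** (Frankl [8], Kalai [12]). *Let $A_1,\dots,A_T$ and $B_1,\dots,B_T$ be sets with $|A_i|\le r$ and $|B_i|\le w$. If $A_i\cap B_i=\emptyset$ for all $i$, and $A_i\cap B_{i'}\ne\emptyset$ whenever $i<i'$, then $T\le\binom{w+r}{w}$.*

All of our upper bounds follow from the next theorem. It holds for arbitrary grids and does not require uniqueness.

**Theorem 3.1.** *Let $w,r\ge1$, and suppose that $|\Omega_k|\le w$ and $|V_k|\le r$ throughout a run of Algorithm 2.1. Put*
$$
K=\binom{w+r}{w},\qquad M(d,j)=\sum_{e=0}^{d}\binom je(2K)^e .
$$
*Then the values $v_k$ can be covered by at most $M(w,L)\le(1+2KL)^w$ closed intervals of length $\Delta$. In particular, if $\rho=0$, at most $M(w,L)$ distinct values occur.*

*Proof.* Say that a set $I=\{a,a+1,\dots,b\}$ of indices of iterates has *type* $(d,j)$ if
$$
j(k)\le j\quad(a\le k<b),\qquad |\Omega_k\cap G_{\le j}|\le d\quad(a\le k\le b).
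$$
We show by induction on $j$ that the values $v_k$, $k\in I$, are then covered by $M(d,j)$ intervals of length $\Delta$. This suffices. Indeed, every finite initial segment of the run has type $(w,L)$, and only finitely many values occur because $G_{\le L}$ is finite.

If $j=0$, then $a=b$. If $d=0$, no added point is retained, so the sets $\Omega_k$ decrease on $I$ and $v_k$ is constant. In both cases one interval is enough.

Let $d,j\ge1$. Let $k_1<\dots<k_t$ be the iterations of level exactly $j$ among $a,\dots,b-1$, and put $k_{t+1}=b$. They divide $I$ into the blocks
$$
I_0=\{a,\dots,k_1\},\qquad I_i=\{k_i+1,\dots,k_{i+1}\}\quad(1\le i\le t).
$$
The block $I_0$ has type $(d,j-1)$. If $t=0$ we are done.

First, we show that the values on each $I_i$ with $i\ge1$ are covered by $M(d-1,j-1)$ intervals. This is clear if $v_{k_{i+1}}\le v_{k_i}+\Delta$. Otherwise, Lemma 2.2(b) gives a point $\omega\in\Omega_{k_{i+1}}\cap W_{k_i}$. It lies in $G_{\le j}\setminus G_{\le j-1}$, so it cannot be added again inside the block. It therefore belongs to $\Omega_k$ for every $k\in I_i$. Thus $I_i$ has type $(d-1,j-1)$, and the induction hypothesis applies.

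Next, we group the blocks. Put $i_1=1$. Given $i_h$, let $i_{h+1}$ be the least $i\le t$ with $v_{k_i}>v_{k_{i_h}}+\Delta$, as long as there is one. This produces $i_1<\dots<i_T$, and we put $i_{T+1}=t+1$. By Lemma 2.2(a), the sets
$$
A_h=V_{k_{i_h}},\qquad B_h=\Omega_{k_{i_h}}\qquad(1\le h\le T)
$$
satisfy the hypotheses of Lemma 3.1. Hence $T\le K$.

Consider the group of blocks $I_i$ with $i_h\le i<i_{h+1}$. The values on all but its last block lie in $[v_{k_{i_h}},\,v_{k_{i_h}}+\Delta]$. Its last block needs at most $M(d-1,j-1)$ further intervals. The total for $I$ is at most
$$
M(d,j-1)+K\bigl(1+M(d-1,j-1)\bigr)\le M(d,j-1)+2K\,M(d-1,j-1)=M(d,j),
$$
by Pascal's rule. □

We now specialize to an interval.

**Assumption 3.1.**

(a) $\Omega=[0,1]$, and the grids are those in (1).

(b) Every problem $P[\Omega_k]$ has a unique solution.

(c) For each compact $X\subset\mathbb R^n$ there is $s\ge1$ such that $\{\omega\mid g(x,\omega)>c\}$ is a union of at most $s$ intervals for all $x\in X$ and $c\in[0,1]$.

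Condition (b) is the hypothesis of [20, Lemma 3.1]. It holds, for example, if the $f_i$ are strictly convex. Condition (c) holds if $g(x,\cdot)$ is a polynomial or a spline whose degree and number of pieces are bounded. It also holds if $g$ is real analytic on a neighborhood of $\mathbb R^n\times[0,1]$, because the fibers of a relatively compact semianalytic set have a uniformly bounded number of connected components [9].

By (b) with $k=0$, the functions $f$ and $g(\cdot,\omega)$, $\omega\in G_1$, have no common direction of recession. Therefore
$$
X:=\{x\mid f(x)\le f(\hat x),\ g(x,\omega)\le1\ \ \forall\omega\in G_1\} \tag{3}
$$
is compact. From now on $s$ refers to this set, which does not depend on $L$ or $\rho$.

**Lemma 3.2.** *Under Assumption 3.1, $|V_k|\le11s$ for all $k$.*

*Proof.* If $j(k)=1$, then $|V_k|\le10$. Let $j=j(k)\ge2$. Then $x^k\in X$, and $\{\omega\mid g(x^k,\omega)>\rho\}$ consists of at most $s$ intervals. Each lies strictly between two consecutive points of $G_{j-1}$. Since $N_j\le11N_{j-1}$, each contains at most 11 points of $G_j$. □

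In the next two theorems, $K=\binom{w+11s}{w}$.

**Theorem 3.2.** *Let $\rho=0$, let Assumption 3.1 hold, and let $|\Omega_k|\le w$ for all $k$, where $w\ge1$. Then Algorithm 2.1 stops after fewer than $(1+2KL)^w$ iterations, and its output $x$ solves $P[G_{\le L}]$. If, in addition, $g(x,\cdot)$ is $\kappa$-Lipschitz for all $x\in X$, then*
$$
\max_{\omega\in\Omega}g(x,\omega)\le\frac{\kappa}{N_L},\qquad 0\le v^*-f(x)\le\frac{\Lambda\kappa}{N_L}. \tag{4}
$$
*In that case both errors can be made at most $\varepsilon$ in $O(\log^w(1/\varepsilon))$ iterations.*

*Proof.* The values $v_k$ increase strictly by Assumption 3.1(b). Theorem 3.1 and Lemma 3.2 give the iteration bound. The output is feasible for $P[G_{\le L}]$ and solves a relaxation of it, so it is optimal. It lies in $X$, and every $\omega$ is within $1/N_L$ of $G_L$. This gives the first inequality in (4), and Lemma 2.1 gives the second. Finally, take $L$ of order $\log(1/\varepsilon)$. □

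With basic multipliers we may take $w=n$. If at least $p\le n$ of the $\lambda_i^k$ are positive at every iteration, we may take $w=n+1-p$. The rank condition in [20, Assumption 3.1(c)] forces at least $n$ positive $\lambda_i^k$. When it holds at every iteration and the multipliers are basic, Theorem 3.2 therefore gives $O(\log(1/\varepsilon))$ iterations.

For a positive tolerance, many iterations can share one of the intervals in Theorem 3.1.

**Theorem 3.3.** *Let $0<\rho\le1$, let Assumption 3.1 hold, and let $|\Omega_k|\le w$ for all $k$, where $w\ge1$. Suppose that $f$ is $\mu$-strongly convex and that $\|\nabla_xg\|\le\Gamma$ on $\{f\le f(\hat x)\}\times\Omega$. Then Algorithm 2.1 stops after fewer than*
$$
(1+2KL)^w\Bigl(1+\frac{2\Lambda\Gamma^2}{\mu\rho}\Bigr)
$$
*iterations.*

*Proof.* For $\omega\in W_k$ we have $\rho<g(x^k,\omega)-g(x^{k+1},\omega)\le\Gamma\|x^{k+1}-x^k\|$. The point $x^k$ minimizes $f$ on a convex set containing $x^{k+1}$. Hence
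$$
v_{k+1}-v_k\ge\frac\mu2\|x^{k+1}-x^k\|^2\ge\frac{\mu\rho^2}{2\Gamma^2}. \tag{5}
$$
An interval of length $\Lambda\rho$ thus contains at most $1+2\Lambda\Gamma^2/(\mu\rho)$ of the values. Apply Theorem 3.1 and Lemma 3.2. □

Inequality (5) alone gives $O(\rho^{-2})$ iterations for an arbitrary choice of violated indices. For $L=O(\log(1/\rho))$, the coarse-to-fine search improves this estimate by a factor $1/\rho$, up to logarithms.

Lemma 3.2 has no analogue for product grids on a square, as Problem 3 below shows. Scattered grids can be used instead. The proof is the double sampling argument for $\varepsilon$-nets [10].

**Theorem 3.4.** *Let $\Omega=[0,1]^m$, and let $G_1$ be any finite subset. For $j\ge2$, let $G_j$ consist of $2^j$ uniform random points, all drawn independently. With probability one, the following holds simultaneously for all problems (P) in which $g(x,\cdot)$ is a polynomial of degree bounded independently of $x$. Every run with $\rho=0$, uniquely solvable problems $P[\Omega_k]$, and $|\Omega_k|\le w$, where $w\ge1$, stops after $O(L^{w(w+1)})$ iterations. Its constraint violation and its error in value are $O(2^{-L/(2m)})$.*

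*Proof.* Fix a degree, and let $D$ be the dimension of the space of polynomials of at most that degree. Let $j\ge3$, and condition on the set $G_{j-1}\cup G_j$, which has $T=3\cdot2^{j-1}$ points. Then $G_{j-1}$ is a uniformly random subset of size $T/3$.

The positivity sets of the polynomials have VC dimension at most $D$. By Sauer's lemma they cut out at most $(T+1)^D\le2^{(j+1)D}$ subsets. A given subset with more than $4Dj$ points misses $G_{j-1}$ with probability at most $(2/3)^{4Dj}\le5^{-Dj}$. The series $\sum_j2^{(j+1)D}5^{-Dj}$ converges, so the Borel–Cantelli lemma applies.

Almost surely, for each degree there is thus a constant $C$ with the following property for every $j$: a polynomial that is nonpositive on $G_{\le j-1}$ is positive at no more than $Cj$ points of $G_j$. Theorem 3.1 with $r=\lceil CL\rceil$ has $K=O(L^w)$, which gives the iteration bound.

Now divide $\Omega$ into equal cubes of side $1/\lfloor2^{j/(2m)}\rfloor$. The probability that $G_j$ misses one of them is at most $2^{j/2}\exp(-2^{j/2})$, which is summable. So the covering radius of $G_j$ is almost surely $O(2^{-j/(2m)})$. On the compact set (3), $g$ is uniformly Lipschitz in $\omega$. The error bounds follow as in Theorem 3.2. □

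## 4. Worst-case examples

The first example shows that the exponent in Theorem 3.2 is sharp. It has $n$ active indices $\zeta_1,\dots,\zeta_n$. The grid points nearest to $\zeta_i$ fall alternately on its two sides. These changes of side switch the constraints near $\zeta_{i+1}$ on and off, so the work done near $\zeta_{i+1}$ is repeatedly lost.

**Problem 1.** Let $n\ge1$ and $\Omega=[0,1]$. Choose an even integer $q$ with $10^q\ge10^4(n+1)$. For $i=1,\dots,n$, put
$$
\zeta_i=\tfrac12+\bigl(i+\tfrac5{11}\bigr)10^{-q},\qquad t_i=\omega-\zeta_i,\qquad a_i=2\lfloor3i/2\rfloor,\qquad \phi_i(\omega)=\prod_{l\ne i}t_l^{4n}.
$$
Thus $a_i$ is even and $3i-1\le a_i\le3i$. Let $e_i$ be the unit vectors. With the conventions $x_{n+1}=0$ and $e_{n+1}=0$, define
$$
f(x)=\tfrac12\|x-e_1\|^2,\qquad g(x,\omega)=\sum_{i=1}^n\phi_i(\omega)\,(x_i-t_i^3x_{i+1})-\prod_{i=1}^nt_i^{a_i}.
$$

The point $-(1,\dots,1)$ is a Slater point, because $|t_i|<1$ and $\sum_i\phi_i>0$. So Assumptions 1.1 and 3.1 hold with the grids (1). The origin is feasible and $g(x,\zeta_1)=\phi_1(\zeta_1)x_1$, so $v^*=1/2$.

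**Theorem 4.1.** *There is $c>0$, depending only on $n$ and $q$, such that for all large $L$, every run of Algorithm 2.1 on Problem 1 with the grids (1) and $\rho=0$ takes at least $cL^n$ iterations. All its iterates satisfy*
$$
v^*-v_k\ge c\,100^{-L},\qquad \max_{\omega\in\Omega}g(x^k,\omega)\ge c\,100^{-L}. \tag{6}
$$

A run with more than $L$ grids begins with a run with $L$ grids. Hence, for any number of grids, reaching accuracy $\varepsilon$ on Problem 1 requires $\Omega(\log^n(1/\varepsilon))$ iterations.

The proof needs two lemmas. Let $\omega_{i,j}$ be the point of $G_j$ nearest to $\zeta_i$, and put $\tau_{i,j}=\omega_{i,j}-\zeta_i$.

**Lemma 4.1.** *For all $i$ and all large $j$, the following statements hold.*

*(a) $0.045<(-1)^jN_j\tau_{i,j}<0.046$. In particular, $|\tau_{i,j+1}|\le|\tau_{i,j}|/2$.*

*(b) Every point of $G_{\le j-1}$, of $G_j\setminus\{\omega_{i,j}\}$, and of $G_{j+1}\setminus\{\omega_{i,j+1}\}$ is at distance at least $2|\tau_{i,j}|$ from $\zeta_i$.*

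*Proof.* Let $j\ge q$. Modulo 1, the number $10^j\zeta_i$ equals $5/11$ for even $j$ and $6/11$ for odd $j$. Also $0<\zeta_i-1/2<10^{-4}$. So $N_j\zeta_i=10^j\zeta_i-\zeta_i$ is, modulo 1, within $10^{-4}$ of $-(-1)^j/22$. This proves (a) for all $j\ge q$.

For (b), note that $2|\tau_{i,j}|<0.092/N_j$. The other points of $G_j$ and $G_{j+1}$ are at distance at least $0.954/N_{j+1}>0.095/N_j$ from $\zeta_i$. The points of $G_{j'}$ with $q\le j'<j$ are at distance at least $0.045/N_{j'}>0.45/N_j$. For $j'<q$ we have $G_{j'}\subset G_{qj'}$, so $\zeta_i\notin G_{j'}$. These finitely many grids are at a fixed positive distance from $\zeta_i$. □

Since $\phi_l/\phi_i=(t_i/t_l)^{4n}$, near $\zeta_i$ we have
$$
\frac{g(x,\omega)}{\phi_i(\omega)}=x_i-t_i^3x_{i+1}-\beta_i(\omega)t_i^{a_i}+\langle R_i(\omega),x\rangle,\qquad \|R_i(\omega)\|=O(|t_i|^{4n}), \tag{7}
$$
where $\beta_i$ is continuous and positive. Fix $\eta>0$ so small that the closed $\eta$-neighborhoods of the $\zeta_i$ are disjoint, and that $\beta_i(\omega)/\beta_i(\zeta_i)\in[1/2,2]$ on the $i$th of them.

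Let $\gamma=(3n+1)/(3n+2)$. Call $J=(j_1,\dots,j_d)$ *admissible* if $1\le d\le n$, all entries are integers in $[\gamma L,L]$, and $j_1,\dots,j_{d-1}$ are even. Put
$$
B(J)=\{\omega_{1,j_1},\dots,\omega_{d,j_d}\},
$$
and let $z(J)$ be the solution of $P[B(J)]$.

**Lemma 4.2.** *For all large $L$ and all admissible $J$, the multipliers of $P[B(J)]$ are unique and positive. Moreover, for $z=z(J)$ and $\omega\in G_{\le L}$, the following statements hold.*

*(a) If $|\omega-\zeta_i|\ge\eta$ for all $i$, then $g(z,\omega)<0$.*

*(b) Let $|\omega-\zeta_i|<\eta$ with $i\le d$. Then $g(z,\omega)<0$ if $|\omega-\zeta_i|\ge2|\tau_{i,j_i}|$, and $g(z,\omega)>0$ if $|\omega-\zeta_i|\le|\tau_{i,j_i}|/2$.*

*(c) If $|\omega-\zeta_i|<\eta$ with $i>d$, and $j_d$ is odd, then $g(z,\omega)<0$.*

*Proof.* All estimates are for $L\to\infty$, uniformly in $J$ and $\omega$. Write $H=10^{-L}$ and $\tau_i=\tau_{i,j_i}$. Lemma 4.1 gives
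$$
0.045H\le|\tau_i|=O(H^\gamma),\qquad |\omega-\zeta_i|\ge0.045H\quad\forall\omega\in G_{\le L}.
$$
For $0\le e\le3n$ we have $\gamma(e+1)>e$. Consequently, a monomial of degree greater than $e$ in $\tau_1,\dots,\tau_d$ is $o(H^e)$, and so it is negligible compared with every monomial of degree $e$. In particular, $E:=\max_i|\tau_i|^{4n}=o(H^{3n})$.

Put $\pi_1=1$ and $\pi_{i+1}=\pi_i\tau_i^3$. The monomial $\pi_i$ has degree $3(i-1)$. It is positive for $i\le d$, and $\pi_{d+1}$ has the sign $(-1)^{j_d}$.

By (7), the constraints of $P[B(J)]$, after positive scaling, are $\langle u_i,x\rangle\le b_i$ with
$$
u_i=e_i-\tau_i^3e_{i+1}+O(E),\qquad b_i=(\beta_i(\zeta_i)+o(1))\,\tau_i^{a_i}.
$$
Since $u_i\to e_i$, these vectors are linearly independent, and the system
$$
z=e_1-\sum_{i=1}^d\nu_iu_i,\qquad \langle u_i,z\rangle=b_i\quad(i\le d) \tag{8}
$$
has a unique solution, which is bounded. We show that all $\nu_i$ are positive. It then follows that $z=z(J)$.

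Put $y_i=z_i/\pi_i$ for $i\le d+1$, put $\bar\nu_i=\nu_i/\pi_i$ for $i\le d$, and put $\bar\nu_0=1$. We have $E/\pi_i=o(1)$ for $i\le d+1$. Also $b_i/\pi_i=o(1)$, because $a_i>3(i-1)$. Dividing the equations (8) by $\pi_i$ gives
$$
\bar\nu_i=\bar\nu_{i-1}-y_i+o(1),\qquad y_i=\tau_i^6y_{i+1}+o(1)\qquad(i\le d).
$$
Moreover, $y_{d+1}=\bar\nu_d+o(1)$ if $d<n$, and $y_{d+1}=0$ if $d=n$. Hence $y_i=o(1)(1+|\bar\nu_d|)$ for $i\le d$, and so $\bar\nu_d=1+o(1)(1+|\bar\nu_d|)$. It follows that $\bar\nu_i=1+o(1)$ for all $i\le d$, which proves positivity.

The $y_i$ are bounded, so $z_{i+1}=O(|\pi_{i+1}|)$ for $i\le d$. The monomial $\tau_i^3\pi_{i+1}$ has degree $3i+3>a_i$. Thus (8) yields
$$
z_i=
\begin{cases}
(\beta_i(\zeta_i)+o(1))\,\tau_i^{a_i},& i\le d,\\
(1+o(1))\,\pi_{d+1},& i=d+1\le n,\\
O(E),& d+2\le i\le n.
\end{cases}\tag{9}
$$
In particular $z\to0$, which proves (a).

Now let $\omega\in G_{\le L}$ and $|t_i|<\eta$. The last term of (7) at $x=z$ is $o(t_i^{a_i})$, since $4n\ge a_i$ and $z\to0$. The term $t_i^3z_{i+1}$ is also $o(t_i^{a_i})$. For $i=1$ this holds because $a_1=2$ and $z\to0$. For $i\ge2$ it holds because $z_{i+1}=o(H^{3i-3})$, while $|t_i|^{a_i-3}\ge(0.045H)^{3i-3}$. Therefore
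$$
g(z,\omega)/\phi_i(\omega)=z_i-(\beta_i(\omega)+o(1))\,t_i^{a_i}.
$$
Statement (b) follows from (9), the choice of $\eta$, and $a_i\ge2$. In (c), either $i=d+1$ and $z_i<0$, or $i\ge d+2$ and $z_i=o(H^{3n})=o(t_i^{a_i})$. □

*Proof of Theorem 4.1.* The values $v_k$ increase strictly and $G_{\le L}$ is finite, so the run terminates. Let $J=(j_1,\dots,j_d)$, with $d\le n$, be a strictly decreasing tuple of even integers in $[\gamma L+1,L]$. We prove by induction on $d$ that there are iterations $k_1<\dots<k_d$ such that

(i) $j(k_i)=j_i$ and $W_{k_i}=\{\omega_{i,j_i}\}$ for all $i\le d$;

(ii) $j(k)<j_i$ whenever $k_i<k\le k_d$;

(iii) $\Omega_{k_d+1}=B(J)$.

Let $J'=(j_1,\dots,j_{d-1})$ and $J^-=(j_1,\dots,j_{d-1},j_d-1)$. If $d>1$, take $k_1,\dots,k_{d-1}$ from the induction hypothesis. If $d=1$, put $k_0=-1$ and $B(J')=\emptyset$. Let
$$
S=B(J')\cup G_{\le j_d-1},
$$
and let $k$ be the first index greater than $k_{d-1}$ at which $x^k$ satisfies all constraints of $G_{\le j_d-1}$.

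The iterations strictly between $k_{d-1}$ and $k$ have levels below $j_d$. Hence $\Omega_k\subset S$. Lemma 2.2(b), applied to each pair $k_i<k$ with $\Delta=0$, gives $B(J')\subset\Omega_k$. So $x^k$ is feasible for $P[S]$ and solves the relaxation $P[\Omega_k]$. It is therefore the solution of $P[S]$.

The tuple $J^-$ is admissible, and its last entry is odd. By Lemmas 4.1 and 4.2, the point $z(J^-)$ violates the constraint $\omega_{d,j_d}$, and it strictly satisfies every other constraint of $G_{\le j_d}\setminus B(J^-)$. Here we use $j_d<j_i$ for $i<d$. Since $B(J^-)\subset S$ and $\omega_{d,j_d}\notin S$, the point $z(J^-)$ also solves $P[S]$. Thus
$$
x^k=z(J^-),\qquad B(J')\subset\Omega_k\subset B(J^-),\qquad j(k)=j_d,\qquad V_k=W_k=\{\omega_{d,j_d}\}.
$$

Consequently $B(J)\subset\bar\Omega_{k+1}\subset B(J)\cup\{\omega_{d,j_d-1}\}$. By Lemma 4.2(b), $z(J)$ strictly satisfies the constraint $\omega_{d,j_d-1}$. Hence $x^{k+1}=z(J)$. The multipliers of $P[B(J)]$ are unique and positive, so $\Omega_{k+1}=B(J)$. The choice $k_d=k$ completes the induction.

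The interval $[\gamma L+1,L]$ contains at least $L/(6n+4)-2$ even integers. Different $n$-element subsets of them give different sets $B(J)$, and hence different iterations. This proves the bound $cL^n$.

Finally, let $\xi=\tau_{1,L}^2$, the squared distance from $\zeta_1$ to $G_{\le L}$. Since $\phi_1\le\prod_{l\ne1}t_l^{a_l}$ on $\Omega$, the point $\xi e_1$ is feasible for $P[G_{\le L}]$. So $v_k\le\frac12(1-\xi)^2$. This gives $v^*-v_k\ge\xi/2$ and $x_1^k\ge\xi$, whence $g(x^k,\zeta_1)\ge\phi_1(\zeta_1)\xi$. As $\xi\ge0.045^2\cdot100^{-L}$, (6) follows. □

**Corollary 4.1.** *For $1\le p\le n$ there is a problem (P) in $n$ variables, with $p$ strongly convex quadratic functions $f_i$ and a polynomial $g$, that has the following property. With $\rho=0$, the grids (1), and basic multipliers, all $p$ multipliers $\lambda_i^k$ are positive at every iteration, and every run takes $\Theta(L^{n+1-p})$ iterations.*

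*Proof.* The case $p=1$ is Problem 1. For $p>1$, take Problem 1 in variables $x\in\mathbb R^{n+1-p}$, and add variables $y\in\mathbb R^{p-1}$ that do not occur in $g$. Let $h_1,\dots,h_p$ be the vertices of a simplex in $\mathbb R^{p-1}$ with barycenter $0$, and put
$$
f_i(x,y)=\tfrac12\|x-e_1\|^2+\tfrac12\|y\|^2+\langle h_i,y\rangle .
$$
Every subproblem has $y=0$ at its solution, and (2) forces $\lambda_i=1/p$. The run in $x$ is a run on Problem 1. Apply Theorems 3.2 and 4.1. □

The second example concerns a positive tolerance. The iterates go around a small circle, and at each of them exactly one grid point is violated by more than $\rho$.

**Problem 2.** Let $n=4$, $\Omega=[0,1]$, $L\ge2$ and $N=N_L$. Let the parameters $\rho$ and $R$ satisfy
$$
0<\rho\le R,\qquad 2NR^2\le\rho .
$$
In particular $R\le1/(2N)$. Put $\alpha=1/3+1/N$ and $\theta=N^{-2}$, and define
$$
u(\omega)=(\cos2\pi\omega,\sin2\pi\omega),\qquad \delta(\omega)=\tfrac\rho8\sin6\pi\omega,\qquad y(\omega)=(Ru(\omega),\,1+\delta(\omega),\,0)\in\mathbb R^4,
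$$
$$
g_1(x,\omega)=\langle y(\omega),y(\omega)-x\rangle,\qquad g_2(x,\omega)=\langle u(\omega-\alpha),(x_1,x_2)\rangle-x_4-R\cos2\pi\theta+\rho .
$$
Let $\psi(t)$ equal $0$ for $t\le-\rho/4$, equal $(t+\rho/4)^2/\rho$ for $|t|\le\rho/4$, and equal $t$ for $t\ge\rho/4$. The data are
$$
f(x)=\tfrac12\|x\|^2,\qquad g=g_1+\psi(g_2-g_1).
$$

The function $g$ is convex and continuously differentiable in $x$. It satisfies
$$
0\le g-\max\{g_1,g_2\}\le\rho/16,\qquad g=\max\{g_1,g_2\}\ \text{ if }\ |g_1-g_2|\ge\rho/4. \tag{10}
$$
We may take $\hat x=(0,0,2,1)$, $\sigma=1/2$, $\mu=1$ and $\Gamma=2$, so $\Lambda\le5$. For each $x$, the function $g(x,\cdot)$ is piecewise a trigonometric polynomial of degree at most 12, with at most 25 pieces. So $s$ is an absolute constant, and all constants in Theorem 3.3 are independent of $L$, $\rho$ and $R$.

**Theorem 4.2.** *On Problem 2 with the grids (1), tolerance $\rho$, and $\bar\Omega_0=\{0\}$, every run of Algorithm 2.1 takes at least $\lfloor N/18\rfloor$ iterations. In particular:*

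*(a) For $R=\rho=1/(2N)$, it takes at least $\lfloor1/(36\rho)\rfloor$ iterations, with $L=O(\log(1/\rho))$.*

*(b) For $R=N^{-5}$ and $\rho=2N^{-9}$, it takes $\Omega(\rho^{-1/9})$ iterations in which the added constraint is violated by at least $5\rho$.*

*Proof.* At $x=y(\varphi)$ we have
$$
\begin{aligned}
g_1&=R^2\bigl(1-\cos2\pi(\omega-\varphi)\bigr)+(1+\delta(\omega))(\delta(\omega)-\delta(\varphi)),\\
g_2&=\rho+R\bigl(\cos2\pi(\omega-\varphi-\alpha)-\cos2\pi\theta\bigr).
\end{aligned}\tag{11}
$$
Since $N\ge99$, we have $\cos2\pi\theta\ge0.99$, $\cos2\pi\alpha\le-0.38$ and $\cos4\pi\alpha\le-0.38$. Hence
$$
g_2(y(\varphi),\omega)\le-\rho/3\quad\text{if }\omega\equiv\varphi\text{ or }\omega\equiv\varphi-\alpha\pmod 1. \tag{12}
$$

The point $y(\omega)$ has the least norm in the half-space $\{g_1(\cdot,\omega)\le0\}$, which contains $\{g(\cdot,\omega)\le0\}$. By (10) and (12), $g(\cdot,\omega)=g_1(\cdot,\omega)$ near $y(\omega)$. So $y(\omega)$ solves $P[\{\omega\}]$, with multiplier 1.

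Let $\omega_k$ be the fractional part of $k\alpha$. It lies in $G_L$ because $3$ divides $N$, and it is nonzero for $1\le k\le N/18$. We show by induction that $x^k=y(\omega_k)$ and $\Omega_k=\{\omega_k\}$ for $k\le N/18$. This is true for $k=0$. Suppose that it is true for $k$, where $k+1\le N/18$.

By (11), $g_1(x^k,\cdot)<\rho/2$ on $\Omega$. By (10), $g(x^k,\omega)>\rho$ therefore holds exactly when $g_2(x^k,\omega)>\rho$. This means that $\omega-\omega_{k+1}$ is at distance less than $\theta$ from an integer. For $\omega\in G_j$ with $j\le L$, that distance is either zero or at least $1/(NN_j)\ge\theta$. Hence $V_k=W_k=\{\omega_{k+1}\}$.

Next, $\delta(\omega_k)=\frac\rho8\sin(6\pi k/N)\ge0$ and $6\pi(k+1)/N\le\pi/3$. So
$$
\delta(\omega_{k+1})-\delta(\omega_k)\ge\frac{3\pi\rho}{8N}>2R^2 .
$$
By (11), $g_1(y(\omega_{k+1}),\omega_k)<0$. By (12), $g_2\le-\rho/3$ at the same arguments. If $|g_1-g_2|\ge\rho/4$ there, (10) gives $g<0$. Otherwise it gives $g<-\rho/12+\rho/16<0$. Thus $x^{k+1}=y(\omega_{k+1})$, and $\omega_k$ is dropped. This completes the induction.

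Both choices of parameters satisfy the conditions of Problem 2. In (b),
$$
g(x^k,\omega_{k+1})\ge\rho+R(1-\cos2\pi\theta)\ge\rho+8R\theta^2=5\rho . \qquad\square
$$

Part (a) shows that Theorem 3.3 is sharp up to logarithmic factors. Part (b) shows that polynomially many iterations can occur even when the violations stay well above the tolerance. On the same problems, Algorithm 2.1 with tolerance zero and basic multipliers satisfies all constraints of $G_{\le L}$ exactly after $O(L^4)$ iterations, by Theorem 3.2.

The last example shows that Theorem 3.2 does not extend to product grids.

**Problem 3.** Let $n=1$, $\Omega=[0,1]^2$, $L\ge2$ and $N=N_L$. Define
$$
f(x)=x,\qquad g(x,\omega)=\frac{\omega_1}{2N^2}-\Bigl(\omega_2-\frac1N\Bigr)^2-x .
$$
Use the grids $G_j\times G_j$, the tolerance $\rho=0$, and $\bar\Omega_0=G_1\times G_1$. Then $x^0=-1/(2N^2)$. The only grid points violated by $x^0$ or by a later iterate lie in $G_L\times\{1/N\}$. If Step 3 always takes the single violated point with the least $\omega_1$, each of these $10^L$ points is added in turn.

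## 5. Concluding remarks

Under Assumption 3.1 and with basic multipliers, the order in which the grids of [20] are searched gives a global iteration bound by itself. With tolerance zero, the worst-case count is $\Theta(L^n)$, although the finest grid has $10^L$ points. Each additional piece of the objective that keeps a positive multiplier removes one factor of $L$. With a positive tolerance, a strongly convex objective and $L$ of order $\log(1/\rho)$, the worst case is $1/\rho$ up to logarithmic factors, already for $n=4$. This suggests using the tolerance only in the stopping test and selecting indices by the sign of $g$.

The results assume exact solutions of the subproblems. A direct scan of $G_j$ still costs $10^j$ evaluations of $g$, although for polynomial constraints it can be replaced by root isolation. Our constants grow quickly with $n$, and we have not determined their true order. We also do not know whether the lower bound for a positive tolerance persists when $g$ is affine in $x$ and $\ell=1$.
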